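\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The Sharp Constant in the Theorem of Uniform Recovery for Random Sampling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

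\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $m\times N$ matrix with independent isotropic rows and entries bounded by $K$. Fix $K$ and $\delta$, and let $s\to\infty$ with $s=N^{o(1)}$. We prove that
\[
m=\frac{1+o(1)}{(1+\delta)\ln(1+\delta)-\delta}\,K^2s\log_2s\,\ln N
\]
rows give, with high probability, the low entropy isometry property of order $s$ with constant $\delta$, and hence the restricted isometry property. We also prove that $(2+o(1))K^2s\log_2s\,\ln N$ rows suffice for recovering all $s$-sparse vectors by $\ell^1$-minimization. Both leading constants are best possible, the second even if arbitrary decoders are allowed.
\end{abstract}

\section{Introduction}

How many random samples of a bounded orthonormal system are needed to recover every sparse expansion? The question goes back to Cand\`es and Tao \cite{CT} and Rudelson and Vershynin \cite{RV}; see \cite{FR} for background. Andersson and Str\"omberg \cite{AS} concentrated on the numerical constant in the answer, and extended the result from sparse vectors to vectors of low entropy. Later work has reduced the number of logarithms. Here we determine the optimal leading constant for sparsity $s=N^{o(1)}$. It is attained by variants of the Walsh system, so that to first order no bounded orthonormal system is harder to sample than these.

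Section \ref{sec:cmp} relates the results to the literature and section \ref{sec:prel} fixes the terminology. Section \ref{sec:lem} contains the tools, of which proposition \ref{prop:spread} is the main new one. The theorems, in non-asymptotic form, are in section \ref{sec:main}. The matching examples are treated in the appendix.

\section{Comparisons with previous results}\label{sec:cmp}

For fixed $\delta$ and failure probability $\epsilon$, the main theorem of \cite{AS}, which builds on \cite{CGV}, requires
\[
m\gtrsim K^2s\left(\ln^3(K^2s)\ln N+\ln(1/\epsilon)\right).
\]
The leading constants reported there are $15985$ or larger. Bourgain \cite{Bou} obtained the order $s\ln s\ln^2N$, and Haviv and Regev \cite{HR} the order $s\ln^2s\ln N$. The latter was extended to bounded Riesz systems in \cite{BDJR}. The best bound we know of is due to Burstein, Iosevich and Krause.

\begin{theorem}[\cite{BIK}, Theorems 1.4 and 1.6]\label{thm:bik}
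Fix $0<\delta<1/4$ and $b>0$. Let $H\in\C^{N\times N}$ satisfy $H^*H=NI$ and $|H_{ij}|\le1$, and let $A$ consist of $m$ distinct rows of $H$ chosen uniformly at random. If
\[
C_{\delta,b}\,s\ln(2s)\ln(2\e N/s)\le m\le N/2,
\]
then with probability $1-O(N^{-b})$ the matrix $A/\sqrt m$ has the low entropy isometry property of order $s$ with constant $\delta$.
\end{theorem}

B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} showed that this order is necessary for Walsh matrices in a wide range of $s$. The upper and lower bounds differ by an unspecified factor depending on $\delta$. Put
\[
h(\delta)=(1+\delta)\ln(1+\delta)-\delta,\qquad
\Gamma=\ln N+\ln^2(K^2s)+\ln(1/\epsilon).
\]
We show that for every $\eta>0$ and every random sampling matrix it is enough to have
\begin{equation}\label{eq:main}
m\ge K^2s\left(\frac{1+\eta}{h(\delta)}\log_2(K^2s)\ln N+C(\delta,\eta)\,\Gamma\right).
\end{equation}
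For fixed $K$ and $\delta$, with $s\to\infty$ and $\ln s=o(\ln N)$, this is within a factor $1+\eta+o(1)$ of the worst-case threshold. We find the threshold for the null space property to the same precision.

The scope of the improvement is as follows. Condition \eqref{eq:main} is sufficient for all values of the parameters. When $s$ is a fixed power of $N$ it has the same order as theorem \ref{thm:bik}, but we do not identify the best constant there. When $\ln(N/s)=o(\ln N)$, theorem \ref{thm:bik} is better for the matrices it covers. The constant $C(\delta,\eta)$ of the lower order term is effective but very large.

Several ingredients are borrowed. The decomposition into level sets comes from \cite{Bou,HR}. Lemma \ref{lem:descent} is the multiplicative weights method, and the idea of keeping one entropy potential through all levels is from \cite{BIK}. Lemma \ref{lem:chang} is a form of Chang's lemma \cite{Chang}, with independence defined through Riesz products as in Sanders \cite{San}. Generalized Riesz products without a group were used by Lee \cite{Lee}. That part of a large spectrum can be covered more cheaply than all of it is an insight of Bloom \cite{Bloom}.

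The new step is to use orthogonality to pass from such a part to the whole spectrum, at negligible extra cost. Together with a greedy decomposition, this shows that the low entropy vectors obey, to first order, the Chernoff bound of a family with only $N^{\log_2(K^2s)}$ members. The base $2$ enters through the inequality $1+y\ge2^y$ on $[0,1]$.

\section{Preliminaries}\label{sec:prel}

We write $[N]=\{1,\dots,N\}$ and assume $N\ge2$. Vectors are complex, and $\bu_S$ is the vector that equals $\bu$ on $S$ and vanishes elsewhere.

\subsection{Sparsity, entropy and isometry}

A matrix $A$ has the \emph{null space property} of order $s$ if $\|\bu_S\|_1<\|\bu_{S^c}\|_1$ for all nonzero $\bu\in\ker A$ and all $|S|=s$. This holds if and only if every $s$-sparse $\bu$ is the unique vector of least $\ell^1$-norm with measurements $A\bu$; see \cite[Chapter 4]{FR}.

\begin{definition}[\cite{AS}]
Let $\Ent(\bu)=\|\bu\|_1^2/\|\bu\|_2^2$. The \emph{low entropy isometry constant} $\tilde\delta_s$ of $A/\sqrt m$ is the least number such that
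\[
\left|\tfrac1m\|A\bu\|_2^2-\|\bu\|_2^2\right|\le\tilde\delta_s\|\bu\|_2^2\qquad\text{whenever }\Ent(\bu)\le s.
\]
\end{definition}

The \emph{restricted isometry constant} $\delta_s$ is defined in the same way with $s$-sparse $\bu$. By the Cauchy--Schwarz inequality, $\delta_s\le\tilde\delta_s$.

\subsection{Bounded orthonormal systems}

\begin{definition}
$A\in\C^{m\times N}$ is a \emph{random sampling matrix} with bound $K\ge1$ if its rows $X_1,\dots,X_m$ are independent, $\|X_r\|_\infty\le K$ and $\EV[X_r^*X_r]=I_N$.
\end{definition}

Let $\nu$ be the average of the laws of the rows, a probability measure on $\D=\{x\in\C^N:\|x\|_\infty\le K\}$. Put
\[
\phi_i(x)=x_i/K,\qquad g_\bu=\sum_iu_i\phi_i,\qquad \av fE=\frac1{\nu(E)}\int_Ef\,d\nu.
\]
The $\phi_i$ are orthogonal in $L^2(\nu)$ and bounded by $1$. Moreover $\int|g_\bu|^2d\nu=\|\bu\|_2^2/K^2$ and $(A\bu)_r=Kg_\bu(X_r)$. For $V\subset\D$ let $\#V$ be the number of $r$ with $X_r\in V$. Independence and $1+y\le\e^y$ give, for every real $t$,
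\begin{equation}\label{eq:chernoff}
\EV\exp\left(t\,\#V-(\e^t-1)m\nu(V)\right)\le1.
\end{equation}

\section{Preparatory lemmas and inequalities}\label{sec:lem}

Given $p\in(0,1)$, a constant $D\ge10$ and a number $C_0$, set
\[
\sigma=\ln(1/p),\qquad \ell=\ln N+C_0\sigma,\qquad L=p^{-D},
\]
\[
\U=\Big\{\bu:\ \|\bu\|_1\le1,\ \int|g_\bu|^2d\nu\le p\Big\}.
\]
\emph{We always assume that $\sigma\ge C_0$, and that $C_0$ is sufficiently large in terms of all other constants.} Constants, including those in $O(\cdot)$, do not depend on $C_0,p,N,m,K$ or $\nu$.

Let $Z$ be the group of $q$th roots of unity, where $q=4\lceil p^{-2}\rceil$. Then $2(Nq+1)\le\e^\ell$. Let $\U_Z$ consist of the $\bu\in\U$ whose nonzero entries have $\sgn u_i=u_i/|u_i|\in Z$. By orthogonality, $\bu\in\U_Z$ implies $\bu_S\in\U_Z$ for every $S$.

\subsection{Covering estimates}

For $I\subset[N]$ let $\K(I)$ be the convex hull of $\{0\}\cup\{\omega\phi_i:\omega\in Z,\ i\in I\}$. An \emph{$n$-average from $I$} is a mean of $n$ of these generators, with repetitions allowed.

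\begin{lemma}[Maurey]\label{lem:maurey}
For $g\in\K(I)$, $\tau>0$ and a finite measure $\nu'$ on $\D$, there is an $n$-average $G$ from $I$ with $\nu'(|G-g|>\tau)\le4\e^{-n\tau^2/4}\nu'(\D)$.
\end{lemma}

\begin{proof}
Average $n$ independent random generators with mean $g$. At each point apply Hoeffding's inequality to the real and imaginary parts, and then integrate over $\nu'$.
\end{proof}

\begin{lemma}\label{lem:test}
There is a set $Y_0\subset\D$ with $|Y_0|\le2\ell p^{-12}$ such that
\[
\nu\Big(|g-g'|>\max_{Y_0}|g-g'|+2p\Big)\le p^3\qquad\text{for all }g,g'\in\K([N]).
\]
\end{lemma}

\begin{proof}
Let $n=\lceil p^{-3}\rceil$. Consider the sets $\{|G|>\tau\}$, where $G$ is an $n$-average from $[N]$ and $\tau$ is a positive multiple of $p/4$. There are at most $5p^{-1}\e^{n\ell}$ of them. By Hoeffding's inequality and a union bound, some list $Y_0$ of $\lceil\ell p^{-12}\rceil$ points has an empirical measure $\nu_0$ within $p^4$ of $\nu$ on all these sets.

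Let $f=(g-g')/2\in\K([N])$. Lemma \ref{lem:maurey} gives $G$ with $(\nu+\nu_0)(|G-f|>p/4)\le p^4$. Choose $\tau$ as above with $p/4\le\tau-\max_{Y_0}|f|\le p/2$. Then $\nu_0(|G|>\tau)\le p^4$, so $\nu(|G|>\tau)\le2p^4$ and $\nu(|f|>\tau+p/4)\le3p^4\le p^3$.
\end{proof}

For the next lemma let $Y$ be a finite list of points of $\D$. For $0\le j\le J$ let $\tau_j>0$, and let $F_j=(F_{j,1},\dots,F_{j,W})$ be a vector of complex functions bounded by $1$. A \emph{correction of level $j$} is a triple $(j,y,\omega)$ with $y\in Y$ and $\omega^4=1$. A finite multiset $\M$ of corrections defines a probability vector by
\[
\pi_\M(i)\ \propto\ \exp\Big(\sum_{(j,y,\omega)\in\M}\frac{\tau_j}2\re\big(\omega F_{j,i}(y)\big)\Big).
\]

\begin{lemma}[Entropic descent, cf.\ \cite{BIK}]\label{lem:descent}
For every probability vector $\pi$ on $[W]$ there are multisets $\emptyset=\M_{-1}\subset\M_0\subset\dots\subset\M_J$, where $\M_j\setminus\M_{j-1}$ consists of $T_j$ corrections of level $j$, such that
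\[
|(\pi-\pi_{\M_j})\cdot F_j|\le\tau_j\ \text{ on }Y,\qquad\sum_jT_j\tau_j^2\le8\ln W.
\]
\end{lemma}

\begin{proof}
Treat $j=0,\dots,J$ in turn. Suppose that the current $\M$ violates the required bound at $y$. For some $\omega$, the vector $v=\re(\omega F_j(y))$ satisfies $(\pi-\pi_\M)\cdot v\ge\tau_j/2$. Add $(j,y,\omega)$ to $\M$. By Hoeffding's lemma, the relative entropy $\sum_i\pi(i)\ln(\pi(i)/\pi_\M(i))$ decreases by
\[
\frac{\tau_j}2\,\pi\cdot v-\ln\sum_i\pi_\M(i)\e^{\tau_jv_i/2}\ge\frac{\tau_j^2}4-\frac{\tau_j^2}8.
\]
It is nonnegative and initially at most $\ln W$.
\end{proof}

Summing a geometric series for each possible correction gives
\begin{equation}\label{eq:multi}
\sum_\M p^{14|\M|}\le\exp\big(8(J+1)|Y|p^{14}\big).
\end{equation}

\subsection{Riesz products and containers}

We need a substitute for the span of a set of characters. A \emph{letter} is a pair $(i,\omega)\in[N]\times Z$. Its index is $i$ and its function is $\re(\omega\phi_i)$. A number is called \emph{dyadic} if it is a power of $2$ in $[p^3,1]$.

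Fix a dyadic $\lambda$ and a set $U\subset\D$ with $\nu(U)\ge1/L$. Let $\bw$ be a word of $k=|\bw|\le L$ letters, with functions $e_1,\dots,e_k$. Put
\[
R_j=\prod_{i\le j}(1+\lambda e_i),\qquad \chi_j=1_{\{R_0,\dots,R_j\le L\}},\qquad R^*=1+\lambda\sum_{j<k}\chi_jR_je_{j+1}.
\]
Thus $R^*$ is the product stopped when it first exceeds $L$. We have $R^*=R_k$ where $\chi_k=1$, and $R^*>L$ elsewhere. The \emph{closure} of $\bw$ is
\[
\cl_{U,\lambda}(\bw)=\{i\in[N]:\ |\av{\chi_kR_k\phi_i}U|>1/L\}.
\]
Bessel's inequality, applied to $1_U\chi_kR_k$, shows that it has at most $L^4/\nu(U)\le L^5$ elements. The word is \emph{free} if the index of each letter lies outside the closure of the word preceding it. For a free word the definition of $R^*$ gives
\begin{equation}\label{eq:free}
\av{R^*}U\le1+k/L\le2,\qquad\av{1-\chi_k}U\le2/L.
\end{equation}

\begin{lemma}[Chang's lemma for closures]\label{lem:chang}
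Let $E\subset U$ and $\nu(E)\ge p^y\nu(U)$, where $1/\sigma\le y\le D/2$. For $p^2\le\alpha\le1$ there are a dyadic $\lambda$ and a word $\bw$ with
\[
\{i:|\av{\phi_i}E|\ge\alpha\}\subset\cl_{U,\lambda}(\bw),\qquad|\bw|\le128y\sigma/\alpha^2.
\]
\end{lemma}

\begin{proof}
Take $\lambda\in(\alpha/8,\alpha/4]$. For each index in the set on the left, choose a letter whose function has mean at least $\alpha/2$ on $E$. Consider a free word of $k\le\sqrt L$ such letters. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the bound $\ln R_k\le\ln R^*+k(1-\chi_k)$, Jensen's inequality and \eqref{eq:free}. They give
\[
\frac{k\alpha^2}{32}\le k\Big(\frac{\lambda\alpha}2-\lambda^2\Big)\le\av{\ln R_k}E\le\ln(2p^{-y})+\frac{2kp^{-y}}L\le4y\sigma.
\]
Since $128y\sigma/\alpha^2+1\le\sqrt L$, no free word in these letters is longer than $128y\sigma/\alpha^2$. A maximal one has the required closure.
\end{proof}

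\begin{definition}
A \emph{container} is a subset of $[N]$ of one of the following two forms, with $\lambda,\lambda',\tau$ dyadic.
\begin{enumerate}
\item $\cl_{\D,\lambda}(\bw)$, at price $1+|\bw|$.
\item $\cl_{U,\lambda'}(\bw')$, where $U=\{|G|>\tau\}$ has measure at least $1/L$ and $G$ is an $n$-average from $\cl_{\D,\lambda}(\bw)$, at price $1+|\bw|+|\bw'|+6Dn/C_0$.
\end{enumerate}
The least price of a container $Q$ is denoted by $P(Q)$. A vector $\bu$ is \emph{$\theta$-spread} if $\|\bu_Q\|_1\le\theta P(Q)$ for every container $Q$.
\end{definition}

There are at most $5\sigma$ dyadic numbers and at most $(\e^\ell/2)^k$ words of length $k$. A closure has at most $(qL^5+1)^n\le2^{-n}\e^{6Dn\ell/C_0}$ $n$-averages. Therefore
\begin{equation}\label{eq:kraft}
\sum_Q\e^{-\ell P(Q)}\le\e^{-\ell}\big(10\sigma+4(5\sigma)^3\big)\le\tfrac12.
\end{equation}

\subsection{A tail estimate for spread vectors}

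For $\bu\in\U$, Chebyshev's inequality gives $\nu(|g_\bu|>a)\le p/a^2$. For spread vectors we gain a power of $p$.

\begin{proposition}\label{prop:spread}
Let $0<\eta\le1/20$ and $\Lambda\ge1$ be constants. There are $D\ge10$ and $a_*,\gamma\in(0,1)$, depending only on $\eta$ and $\Lambda$, such that every $\theta$-spread $\bu\in\U_Z$ satisfies
\[
\nu(|g_\bu|>a)\le p^{1+\gamma}/a^2
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $p\le a\le a_*$ and $\theta\le\Lambda a^2/\sigma$;
\item[(ii)] $a_*\le a\le1$ and $\theta\le(1-6\eta)a\ln2/\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We fix
\[
\xi_1=\frac1{10^4\Lambda^2},\quad M=\frac{100}{\xi_1},\quad a_*=\frac1{2M},\quad\xi_2=\frac{\eta a_*^2}2,\quad y_0=24\xi_1M^2+12,
\]
and $D=2y_0\ge2/a_*$. Choose an integer $J_0$ with $(1-\eta)^{J_0}<a_*/2$. Then choose $\gamma>0$ with $2\cdot3^{J_0}\gamma\le\eta^2\min(\xi_1,\xi_2)/1000$.

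Call a set $E$ \emph{$\beta$-large} if $\nu(E)\ge p^{1+\beta}/a^2$. Suppose that the conclusion fails. Split $\{|g_\bu|>a\}$ into $O(1)$ parts according to the argument of $g_\bu$, and multiply $\bu$ by a suitable element of $Z$. We obtain a $2\gamma$-large set $E_0$ on which $\re g_\bu\ge(1-\eta)a$.

For $i\in\supp\bu$ let $f_i$ be the function of the letter $(i,\sgn u_i)$. For $B\subset\supp\bu$ put $\mu(B)=\|\bu_B\|_1$ and $f_B=\sum_{i\in B}|u_i|f_i$. For $E\subset E_0$ of positive measure let
\[
B(E)=\{i\in\supp\bu:\av{f_i}E\ge\eta a\}.
\]
The other indices contribute at most $\eta a$ to $\av{\re g_\bu}E$, so
\begin{equation}\label{eq:BE}
\mu(B(E))\ge\av{f_{B(E)}}E\ge(1-2\eta)a\ge0.9a.
\end{equation}

\medskip\noindent\emph{Step 1: from a part of the spectrum to the whole.}
Let $c,\xi,\beta\in(0,1)$ be constants with $\beta\le\xi\eta^2/1000$. Suppose that $E\subset E_0$ is $\beta$-large and that $B'=B(E)\cap\cl_{\D,\lambda}(\bw)$ has $\mu(B')\ge c$. We claim that some $3\beta$-large $E'\subset E$ satisfies
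\begin{equation}\label{eq:grow}
\mu(B(E'))\le\theta\big(|\bw|+\xi\sigma/a^2\big).
\end{equation}

Let $g'=g_{\bu_{B'}}$, and take a dyadic $\tau\in(c\eta a/8,c\eta a/4]$. We have $\av{|g'|}E\ge c\eta a$, and orthogonality gives $\int|g'|^2d\nu\le p$. By the Cauchy--Schwarz inequality,
\[
\nu(E\cap\{|g'|>2\tau\})\ge\frac{(c\eta a\,\nu(E)/2)^2}p\ge\frac{c^2\eta^2}4\,\frac{p^{1+2\beta}}{a^2}.
\]
Lemma \ref{lem:maurey} with $n=\lceil64\sigma/\tau^2\rceil=O(\sigma/a^2)$ gives an $n$-average $G$ from $\cl_{\D,\lambda}(\bw)$ with $\nu(|G-g'|>\tau/2)\le4p^4$. Put $U=\{|G|>\tau\}$ and $E'=E\cap U$. Then $E'$ is $3\beta$-large, and
\[
1/L\le\nu(U)\le4p/\tau^2+4p^4\le p^{1-\beta}/a^2.
\]
Hence $\nu(E')\ge p^{4\beta}\nu(U)$. Lemma \ref{lem:chang} with $\alpha=\eta a$ gives $B(E')\subset\cl_{U,\lambda'}(\bw')$, where $|\bw'|\le512\beta\sigma/(\eta a)^2\le0.6\,\xi\sigma/a^2$. Since $C_0$ is large, also $1+6Dn/C_0\le0.4\,\xi\sigma/a^2$. So $B(E')$ lies in a container of price at most $|\bw|+\xi\sigma/a^2$, which proves \eqref{eq:grow}.

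\medskip
To find a suitable $\bw$ we use the following \emph{random word}, with $U=\D$. Make $k$ independent draws, each giving an index in $\supp\bu$ or a blank. On drawing $i$, append the letter $(i,\sgn u_i)$, unless $i$ lies in the closure of the current word. The resulting word is free. Let $Q_j$ be the closure, and $\Pi_j$ the unstopped product, of the word obtained after $j$ draws.

\medskip\noindent\emph{Step 2: case (ii).}
Let $E\subset E_0$ be $\beta$-large, with $\beta\le\xi_2\eta^2/1000$ a constant. Put
\[
B=B(E),\qquad b=\mu(B),\qquad k=\left\lceil\frac{(1+\eta)b\sigma}{(1-3\eta)a\ln2}\right\rceil.
\]
Form the random word with $\lambda=1$, drawing $i\in B$ with probability $|u_i|/b$. Since $D\ge2/a_*$ we have $2^k\le L$. Hence no stopping occurs, and $\int\Pi_k\,d\nu\le2$.

Suppose that $\mu(B\cap Q_j)\le\eta a$ for all $j<k$ and all outcomes. At each point of $\D$, the conditional mean of the next factor is
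\[
1+f_{B\setminus Q_j}/b\ge\big(1+(f_B-\eta a)/b\big)_+.
\]
By Jensen's inequality on $E$, \eqref{eq:BE} and $1+y\ge2^y$ on $[0,1]$,
\[
2\ge\EV\int\Pi_k\,d\nu\ge\nu(E)\Big(1+\frac{(1-3\eta)a}b\Big)^k\ge p^{1+\beta}p^{-(1+\eta)}.
\]
This is false, because $\beta\le\eta/2$. So some word of length at most $k-1$ has a closure that meets $B$ in mass at least $\eta a_*$. Step 1 with $\xi=\xi_2$ gives a $3\beta$-large $E'\subset E$ with
\[
\mu(B(E'))\le\frac{(1-6\eta)(1+\eta)}{1-3\eta}\,b+\frac{\xi_2}a\le(1-2\eta)b+\eta b=(1-\eta)\mu(B(E)).
\]
Our choice of $\gamma$ allows $J_0$ iterations starting from $E_0$. They end with $\mu(B(E))<a_*/2$, which contradicts \eqref{eq:BE}.

\medskip\noindent\emph{Step 3: case (i).}
Let $\nu(E)\ge p^y$ with $1\le y\le D/2$, and let $\mu(B)\le b$ with $0<b\le1$. By lemma \ref{lem:chang} with $U=\D$ and the spread condition, the indices with $|\av{\phi_i}E|\ge\alpha$ have mass at most $129\Lambda ya^2/\alpha^2$ whenever $\alpha\ge p^2$. Integrate this bound over $\alpha\ge a\sqrt{129\Lambda y/b}$, and use the bound $b$ for smaller $\alpha$. This gives the first of the inequalities
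\begin{equation}\label{eq:tail}
|\av{f_B}E|\le23a\sqrt{\Lambda yb},\qquad\nu\big(|f_B|>23a\sqrt{\Lambda yb}\big)\le2p^y.
\end{equation}
The second follows by applying the first to the sets $\{\pm f_B>23a\sqrt{\Lambda yb}\}$.

Now let $B=B(E_0)$, take a dyadic $\lambda\in[Ma,2Ma)$, and put
\[
F=\{a/2\le f_B\le\lambda/2\},\qquad k=\lceil\xi_1\sigma/a^2\rceil,\qquad c=(92^2\Lambda y_0)^{-1}.
\]
By \eqref{eq:BE} and $f_B\le1$ we have $\nu(f_B\ge a/2)\ge0.4a\,\nu(E_0)\ge2p^2$. By \eqref{eq:tail} we have $\nu(f_B>\lambda/2)\le2p^3$. So $\nu(F)\ge p^2$.

Form the random word, drawing $i\in B$ with probability $|u_i|$ and a blank otherwise. Suppose that $\mu(B\cap Q_j)\le c$ for all $j<k$ and all outcomes. Then \eqref{eq:tail} gives $\nu(|f_{B\cap Q_j}|>a/4)\le2p^{y_0}$. Let $\iota_j$ be the indicator of
\[
F\cap\bigcap_{i<j}\{|f_{B\cap Q_i}|\le a/4\}.
\]
The function $\iota_{j+1}$ is determined by the first $j$ draws, and $a/4\le f_{B\setminus Q_j}\le\lambda$ on its support. There the next factor has conditional mean at least $1+\lambda a/4$ and conditional second moment at most $1+3\lambda^2$. Consequently, for $j\le k$,
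\begin{equation}\label{eq:second}
\EV\int(\iota_j\Pi_j)^2d\nu\le\e^{3k\lambda^2}\le p^{12-y_0}.
\end{equation}
Put $z_j=\EV\int\iota_j\Pi_j\,d\nu$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, replacing $\iota_j$ with $\iota_{j+1}$ lowers this integral by at most $2p^6$. Thus
\[
z_{j+1}\ge(1+\lambda a/4)(z_j-2p^6).
\]
Since $z_0\ge p^2$ and $p^2\le\lambda a\le1$, induction gives $z_{j+1}\ge\e^{\lambda a/8}z_j$. Hence $z_k\ge p^2\e^{\xi_1M\sigma/8}\ge p^{-10}$. On the other hand, $\Pi_k=R^*$ outside a set of measure at most $2/L$. So \eqref{eq:free} and \eqref{eq:second} give $z_k\le2+(2p^{12-y_0}/L)^{1/2}\le3$, a contradiction.

It follows that some word of length at most $k-1\le\xi_1\sigma/a^2$ has a closure that meets $B$ in mass at least $c$. Step 1 with $\xi=\xi_1$ gives $E'\subset E_0$ with $\nu(E')\ge p^2$ and $\mu(B(E'))\le2\Lambda\xi_1$. By \eqref{eq:tail} with $y=2$,
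\[
\av{f_{B(E')}}{E'}\le46\Lambda\sqrt{\xi_1}\,a=0.46a.
\]
This contradicts \eqref{eq:BE}.
\end{proof}

\section{Uniform recovery theorem}\label{sec:main}

Both upper bounds follow from one inequality, whose proof occupies the second half of this section. Throughout, $A$ is an $m\times N$ random sampling matrix with bound $K$, and $0<\epsilon<1$.

\begin{lemma}\label{lem:key}
Let $\Lambda\ge1$, $\kappa>0$ and a real number $t$ be given, and put $\psi(a)=\min(a,\Lambda a^2)$. Let $C_0$ be sufficiently large in terms of $\Lambda,\kappa,t$, and let $\sigma\ge C_0$. With probability at least $1-\epsilon$, every $\bu\in\U$ satisfies
\begin{multline}\label{eq:key}
t\sum_{r=1}^m\psi(|g_\bu(X_r)|)-(\e^t-1)m\int\psi(|g_\bu|)\,d\nu\\
\le\frac{\sigma\ell}{\ln2}+\kappa(\sigma\ell+mp)+C_0\ln(2/\epsilon).
\end{multline}
\end{lemma}

We shall use the lemma with $p=\min\{1/(K^2s),\e^{-C_0}\}$ and with $\epsilon/2$ in place of $\epsilon$. For this $p$ there is $C'=C'(C_0)$ such that
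\[
\frac1p\Big(\frac{\sigma\ell}{\ln2}+C_0\ln\frac4\epsilon\Big)\le K^2s\big(\log_2(K^2s)\ln N+C'\Gamma\big).
\]
So if $m\ge cK^2s(\log_2(K^2s)\ln N+C'\Gamma)$ for some $c>0$, the right side of \eqref{eq:key} is at most
\begin{equation}\label{eq:rhs}
\Big(\frac{1+\kappa}c+\kappa\Big)mp.
\end{equation}

\begin{theorem}\label{thm:main}
For $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ with the following property. If $s\ge1$ and
\[
m\ge K^2s\left(\frac{1+\eta}{h(\delta)}\log_2(K^2s)\ln N+C\Big(\ln N+\ln^2(K^2s)+\ln\frac1\epsilon\Big)\right),
\]
then $A/\sqrt m$ satisfies $\delta_s\le\tilde\delta_s\le\delta$ with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
Take $c=(1+\eta)/h(\delta)$, and $\kappa$ so small that \eqref{eq:rhs} is at most $h(\delta)mp$. Apply lemma \ref{lem:key} with $\Lambda=1$ and both values $t=\ln(1\pm\delta)$.

Let $\Ent(\bu)\le s$, and scale $\bu$ so that $\|\bu\|_2^2=K^2p$. Then $\bu\in\U$, $\psi(|g_\bu|)=|g_\bu|^2$ and $\int|g_\bu|^2d\nu=p$. For $x=\|A\bu\|_2^2/(m\|\bu\|_2^2)$ we obtain
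\[
x\ln(1\pm\delta)\mp\delta\le h(\delta)\le h(\pm\delta)=(1\pm\delta)\ln(1\pm\delta)\mp\delta.
\]
The two choices of sign give $1-\delta\le x\le1+\delta$.
\end{proof}

Deducing recovery from an isometry constant would lose a constant factor, so we use the lemma directly.

\begin{theorem}\label{thm:nsp}
For $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. If $s\in[N]$ and
\[
m\ge K^2s\big((2+\eta)\log_2(K^2s)\ln N+C\Gamma\big),
\]
then with probability at least $1-\epsilon$ the matrix $A$ has the null space property of order $s$. In that case $\ell^1$-minimization recovers every $s$-sparse vector.
\end{theorem}

\begin{proof}
Take $c=2+\eta$, $t=-\Lambda$ and $\kappa=1/\Lambda$. If $\Lambda=\Lambda(\eta)$ is large, then \eqref{eq:key} and \eqref{eq:rhs} give, for all $\bu\in\U\cap\ker A$,
\begin{equation}\label{eq:ker}
\frac1p\int\psi(|g_\bu|)\,d\nu\le\frac{(1+\kappa)/(2+\eta)+\kappa}{1-\e^{-\Lambda}}<\frac12-\frac1{4\Lambda}.
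\end{equation}
Scale a nonzero $\bu\in\ker A$ so that $\max\{\|\bu\|_1,\,p^{-1}\int|g_\bu|^2d\nu\}=1$. Since $a^2\le\psi(a)$ on $[0,1]$, \eqref{eq:ker} forces $\|\bu\|_1=1$.

For $|S|=s$ put $F=K^2p\sum_{i\in S}\sgn(u_i)\phi_i$, where $\sgn0=0$. Then $|F|\le1$ and $\int|F|^2d\nu\le p$. For $a\ge0$ and $0\le y\le1$ we have $ay\le\psi(a)+y^2/(4\Lambda)$. Therefore
\[
\|\bu_S\|_1=\frac1p\int g_\bu\overline F\,d\nu\le\frac1p\int\psi(|g_\bu|)\,d\nu+\frac1{4\Lambda}<\frac12.\qedhere
\]
\end{proof}

Neither leading constant can be lowered. The appendix proves this by keeping track of the constants in the second moment method of \cite{BLLMR}.

\begin{theorem}\label{thm:lower}
Fix $K\ge1$ and $\delta,\eta\in(0,1)$, and let $s\to\infty$ with $\ln s=o(\ln N)$. In each of the following cases there are random sampling matrices with bound $K$ and identically distributed rows for which the conclusion holds with probability tending to $1$.
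\begin{enumerate}
\item[(a)] If $m=\lfloor(1-\eta)K^2s\log_2s\,\ln N/h(\delta)\rfloor$, then $\delta_s>\delta$.
\item[(b)] If $m=\lfloor(2-\eta)K^2s\log_2s\,\ln N\rfloor$, then two distinct $s$-sparse vectors have the same image under $A$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{The optimal coefficient of $K^2s\ln s\ln N$, to two decimals.}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$\tilde\delta_s\le1/2$&$\tilde\delta_s\le4/\sqrt{41}$&$\tilde\delta_s\le2/3$&null space property of order $s$\\\hline
13.33&8.81&7.81&2.89\\\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of lemma \ref{lem:key}]
Let $\eta\le1/40$ be a positive constant, to be chosen at the end in terms of $\Lambda,\kappa,t$. Take $D,a_*,\gamma$ from proposition \ref{prop:spread} with the parameters $\eta$ and $\Lambda/\eta^2$. Rounding the phases of $\bu$ to $Z$ changes $g_\bu$ by at most $p^2$, and $\psi$ is $2$-Lipschitz. The left side of \eqref{eq:key} then changes by $O(mp^2)$, so it is enough to treat $\bu\in\U_Z$.

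Let $a_j=(1+\eta)^{-j}$ for $0\le j\le J$, where $J=O(\sigma)$ is the first index with $a_J\le p^{2/3}$. Define weights $\rho_j=\psi(a_j)-\psi(a_{j+1})$ for $j<J$, and $\rho_J=\psi(a_J)$. Then
\[
\sum_{i\ge j}\rho_i=\psi(a_j),\qquad\sum_j\rho_j=1,\qquad\rho_j\le\Lambda a_j^2.
\]
We use lemma \ref{lem:descent} with $\tau_j=\eta a_j$. In that case it yields
\begin{equation}\label{eq:budget}
\sum_j\rho_j|\M_j|=\sum_jT_j\psi(a_j)\le8\Lambda\eta^{-2}\ln W.
\end{equation}
We first approximate the level sets of $g_\bu$ with respect to $\nu$.

\begin{lemma}\label{lem:aux}
There are a constant $\gamma'>0$, a nonrandom countable family $\V$ of subsets of $\D$, and numbers $H(V)$ with $\sum_{V\in\V}\e^{-H(V)}\le1$, with the following property. For every $\bu\in\U_Z$ there are $V_0,\dots,V_J\in\V$ such that
\begin{gather}
\nu\big(\{|g_\bu|>(1+6\eta)a_j\}\setminus V_j\big)+\nu\big(V_j\setminus\{|g_\bu|>a_j\}\big)\le p^{1+\gamma'}/a_j^2,\label{eq:V}\\
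\sum_j\rho_jH(V_j)\le\frac{\sigma\ell}{(1-6\eta)\ln2}+\eta\sigma\ell.\label{eq:H}
\end{gather}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:aux}]
\emph{Greedy decomposition.}
Choose containers $Q_1,Q_2,\dots$ successively. Each $Q_k$ maximizes $b_k/P(Q_k)$, where $b_k$ is the $\ell^1$-norm of $\bu$ on $Q_k\setminus\bigcup_{i<k}Q_i$. Stop when the maximum is zero. These ratios are nonincreasing, and $\sum b_k\le1$. Put
\[
\theta_j=(1-6\eta)\psi(a_j)\ln2/\sigma\ge p^2.
\]
Let $I_j$ be the union, and $P_j$ the total price, of the $Q_k$ with $b_k/P(Q_k)>\theta_j$. Then $\bu_{I_j^c}$ is $\theta_j$-spread. Also $P_j\le p^{-2}$, so $|I_j|\le L^5p^{-2}$.

For a given $k$, the weights $\rho_j$ with $\theta_j<b_k/P(Q_k)$ sum to $\psi(a_j)$ for the first such $j$, if there is one. Hence
\begin{equation}\label{eq:price}
\sum_j\rho_jP_j\le\sum_kP(Q_k)\,\frac{\sigma\,b_k/P(Q_k)}{(1-6\eta)\ln2}\le\frac\sigma{(1-6\eta)\ln2}.
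\end{equation}

\emph{Approximation on $I_j$.}
Write $g=g_\bu$ and $g_j=g_{\bu_{I_j}}$. Enumerate $I_J$ as $i_1,i_2,\dots$ in order of first appearance in $Q_1,Q_2,\dots$, breaking ties by size. Each $I_j$ is then an initial segment.

We apply lemma \ref{lem:descent} with $Y=Y_0$. The coordinates are the pairs $(n,\omega)$ with $n\le L^5p^{-2}$ and $\omega\in Z$, together with one dummy coordinate, so that $W\le L^6$. Let $F_{j,(n,\omega)}=\omega\phi_{i_n}$ if $n\le|I_j|$, and let all other components be zero. Let $\pi$ give mass $|u_{i_n}|$ to $(n,\sgn u_{i_n})$, and the remaining mass to the dummy. Then $\pi\cdot F_j=g_j$. By lemma \ref{lem:test} and \eqref{eq:budget}, the functions $G_j=\pi_{\M_j}\cdot F_j$ satisfy
\begin{equation}\label{eq:Gj}
\nu(|G_j-g_j|>2\eta a_j)\le p^3,\qquad\sum_j\rho_j|\M_j|=O(\sigma).
\end{equation}

\emph{The sets $V_j$.}
If $\eta a_j\le a_*$, proposition \ref{prop:spread}(i) with $a=\eta a_j$ gives $\nu(|g-g_j|>\eta a_j)=O(p^{1+\gamma}/a_j^2)$. In this case put $V_j=\{|G_j|>(1+3\eta)a_j\}$.

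If $\eta a_j>a_*$, proposition \ref{prop:spread}(ii) gives $\nu(|g-g_j|>a_j)=O(p^{1+\gamma})$. Up to a set of measure $O(p^{1+\gamma})$, the set $\{|g|>(1+6\eta)a_j\}$ therefore lies in $U=\{|G_j|>3\eta a_j\}$. Moreover $\nu(U)\le p/a_*^2+p^3$. Let $n_0=\lfloor\eta\sigma/2\rfloor$. Lemma \ref{lem:maurey}, applied to the restriction of $\nu$ to $U$, gives an $n_0$-average $G'$ from $[N]$ with
\[
\nu(U\cap\{|G'-g|>3\eta a_j\})=O(p^{1+\eta a_*^2/2}).
\]
In this case put $V_j=U\cap\{|G'|>(1+3\eta)a_j\}$.

In both cases \eqref{eq:V} holds with $\gamma'=\frac12\min(\gamma,\eta a_*^2/2)$.

\emph{Counting.}
The set $V_j$ is determined by the following data: the ordered list of containers forming $I_j$, the multiset $\M_j$, the function $G'$ if it is used, and the numbers $j,|I_0|,\dots,|I_{j-1}|$. By \eqref{eq:kraft}, the sum of $\e^{-\ell P_j}$ over all lists is at most $2$. By \eqref{eq:multi}, the sum of $p^{14|\M_j|}$ over all multisets is at most $\e^\ell$. There are at most $\e^{n_0\ell}$ choices of $G'$, and $\e^{O(\sigma^2)}$ choices of the numbers.

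Let $\V$ be the family of all sets obtained in this way. The preceding bounds allow us to choose $H$ with $\sum_V\e^{-H(V)}\le1$ and
\[
H(V_j)\le\ell P_j+14\sigma|\M_j|+n_0\ell+\ell+O(\sigma^2).
\]
Now \eqref{eq:H} follows from \eqref{eq:price} and \eqref{eq:Gj}, because $\ell+O(\sigma^2)=O(\sigma\ell/C_0)$.
\end{proof}

\emph{Rows in the exceptional sets.}
We next show that $V_j$ also describes the level set at most of the rows. This is a sample compression argument in the sense of \cite{LW}. Write $g=g_\bu$. Apply lemma \ref{lem:descent} with all $Nq+1$ generators of $\K([N])$ as components, and with $Y$ equal to $Y_0$ followed by $X_1,\dots,X_m$. A correction at a row is recorded by the number of that row.

We obtain multisets $\hat\M_j$ and functions $\hat g_j$ with $|\hat g_j-g|\le\eta a_j$ on $Y$. By \eqref{eq:budget}, $\sum_j\rho_j|\hat\M_j|=O(\ell)$. Define
\[
\Delta_j=\big(\{|\hat g_j|>(1+8\eta)a_j\}\setminus V_j\big)\cup\big(V_j\setminus\{|\hat g_j|>(1-2\eta)a_j\}\big).
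\]
Lemma \ref{lem:test} and \eqref{eq:V} give $\nu(\Delta_j)\le2p^{1+\gamma'}/a_j^2$. At every row outside $\Delta_j$ we have
\begin{equation}\label{eq:sandwich}
1_{\{|g|>(1+9\eta)a_j\}}\le1_{V_j}\le1_{\{|g|>(1-3\eta)a_j\}}.
\end{equation}

Let $t_0=\gamma'\sigma/2$. For a fixed triple $(j,V,\M)$, the corresponding set $\Delta$ depends on at most $|\M|$ specified rows. Conditioning on these rows and arguing as for \eqref{eq:chernoff} with the others, we get
\[
\EV\exp\big(t_0(\#\Delta-|\M|)-\e^{t_0}m\nu(\Delta)\big)\le1.
\]
By \eqref{eq:multi}, the sum of $\e^{-H(V)}p^{14|\M|}$ over all triples is at most $\e^{\ell+mp^2}$. By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$ every triple satisfies
\[
t_0(\#\Delta-|\M|)\le p^{-\gamma'/2}m\nu(\Delta)+H(V)+14\sigma|\M|+\ell+mp^2+\ln(2/\epsilon).
\]
On this event, for every $\bu\in\U_Z$,
\begin{equation}\label{eq:exc}
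\sum_j\rho_j\#\Delta_j\le O(\ell+mp^{1+\gamma'/2})+\ln\frac2\epsilon\le\eta(\sigma\ell+mp)+\ln\frac2\epsilon.
\end{equation}

\emph{Summation over the levels.}
Put
\[
\Phi=\sum_j\rho_j1_{V_j},\qquad\mathcal S=\sum_r\psi(|g(X_r)|),\qquad\mathcal I=\int\psi(|g|)\,d\nu\le\Lambda p.
\]
The sum $\sum_j\rho_j1_{\{a>a_j\}}$ is at most $\psi(a)$. For $a\le1$ it is at least $\psi(a/(1+\eta))-\psi(a_J)$. Also $\psi(ca)\le c^2\psi(a)$ for $c\ge1$. Hence, pointwise,
\[
|\Phi-\psi(|g|)|\le20\eta\,\psi(|g|)+\Lambda p^{4/3}+\sum_j\rho_j1_{\{\eqref{eq:sandwich}\text{ fails for }j\}}.
\]
By \eqref{eq:V} and \eqref{eq:exc} it follows that
\begin{equation}\label{eq:compare}
\begin{gathered}
\Big|\int\Phi\,d\nu-\mathcal I\Big|\le21\Lambda\eta p,\\
\Big|\sum_r\Phi(X_r)-\mathcal S\Big|\le20\eta\mathcal S+2\eta(\sigma\ell+mp)+\ln\frac2\epsilon.
\end{gathered}
\end{equation}

Define $t'$ by $t'-20\eta|t'|=t$, so that $|t'-t|\le40\eta|t|$. By \eqref{eq:chernoff}, with probability at least $1-\epsilon/2$,
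\[
t'\,\#V\le(\e^{t'}-1)m\nu(V)+H(V)+\ln(2/\epsilon)\qquad\text{for all }V\in\V.
\]
Apply this to $V_j$, multiply by $\rho_j$ and sum over $j$. With \eqref{eq:H} and \eqref{eq:compare} we arrive at
\[
t\mathcal S\le(\e^t-1)m\mathcal I+\frac{\sigma\ell}{\ln2}+C_1\eta(\sigma\ell+mp)+C_1\ln\frac2\epsilon,
\]
where $C_1$ depends only on $t$ and $\Lambda$. It remains to choose $\eta\le\kappa/(2C_1)$, and then $C_0$.
\end{proof}

\section{Appendix}

\subsection{Proof of theorem \ref{thm:lower}}

Let $\bar s=s$ in case (a) and $\bar s=2s$ in case (b). Put
\[
k=\Big\lfloor\log_2\bar s-\sqrt{\log_2\bar s}\Big\rfloor,\qquad d=\lfloor\bar s/2^k\rfloor,\qquad n=\lfloor\log_2(N/d)\rfloor.
\]
Then $d2^k\le\bar s$, $d2^k\sim\bar s$, $k\sim\log_2s$, $n\sim\log_2N$ and $k=o(n)$.

Index $d2^n$ of the columns by $(b,\xi)\in\mathbf Z_d\times\mathbf F_2^n$. With probability $1-K^{-2}$ a row is zero. Otherwise draw $(y,x)$ uniformly from $\mathbf Z_d\times\mathbf F_2^n$, and put $K\e^{2\pi\mathrm iby/d}(-1)^{\xi\cdot x}$ in column $(b,\xi)$. Fill the remaining columns with independent random signs multiplied by $K$. This defines a random sampling matrix with bound $K$.

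Call a row \emph{active} if it is nonzero and has $y=0$. For a $k$-dimensional subspace $W\subset\mathbf F_2^n$, let $N_W$ be the number of active rows with $x\in W^\perp$. The indicator $\bu$ of $\mathbf Z_d\times W$ is $\bar s$-sparse, and
\[
\frac{\|A\bu\|_2^2}{m\|\bu\|_2^2}=\frac{N_W}{\lambda_0},\qquad\lambda_0=\frac m{K^2d2^k}.
\]
So it suffices to find $W$ with $N_W=r$, where $r=\lfloor(1+\delta)\lambda_0\rfloor+1$ in case (a) and $r=0$ in case (b).

With probability tending to $1$, the number $M$ of active rows satisfies $\lambda:=M2^{-k}\sim\lambda_0$. Condition on such an $M$, and put $z=r/\lambda$. With the conventions $h(-1)=1$ and $0^0=1$, we have
\[
\lambda=O(kn),\qquad\lambda h(z-1)=(c+o(1))kn\ln2,
\]
where $c=1-\eta$ in case (a) and $c=1-\eta/2$ in case (b). Each $N_W$ is binomial with parameters $M$ and $2^{-k}$. Stirling's formula gives
\[
\alpha:=\Pr(N_W=r)\ge\exp\big(-\lambda h(z-1)-O(\lambda2^{-k}+\ln\lambda)\big)=\e^{-\lambda h(z-1)-o(n)}.
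\]

The proportion of pairs $(W,W')$ with $\dim(W\cap W')=j$ is at most $2^{-j(n-2k)}$. Indeed, $W$ contains at most $2^{kj}$ independent $j$-tuples, and each lies in a random $W'$ with probability at most $2^{-j(n-k)}$. For such a pair, $W^\perp\cap W'^\perp$ has density $2^{j-2k}$. Let $\beta_j=\alpha^{-2}\Pr(N_W=N_{W'}=r)$.

If $j=0$, then $N_W$ and $N_{W'}$ are independent, so $\beta_0=1$. If $1\le j\le(1+c)k/2$, then
\[
\Pr(N_W=N_{W'}=r)\le z^{-2r}\,\EV z^{N_W+N_{W'}}\le\exp\big(-2\lambda h(z-1)+\lambda2^{j-k}(z-1)^2\big),
\]
so $\beta_j\le\e^{o(n)}$ uniformly in $j$. For larger $j$ we use $\beta_j\le1/\alpha\le2^{(c+o(1))kn}$.

The number $T$ of subspaces with $N_W=r$ therefore satisfies
\[
\frac{\EV T^2}{(\EV T)^2}\le1+k2^{-n+o(n)}+k2^{(c-(1+c)/2+o(1))kn}=1+o(1).
\]
By Chebyshev's inequality, $T>0$ with probability tending to $1$.\qed

\end{document}
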